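\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\df}{def}

\title{Robust sufficient statistics and the approximate rank of intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a forecaster who reports a few statistics of a label distribution, from which the expectation of every loss in a family must be recovered. Gopalan, Okoroafor, Raghavendra, Shetty and Singhal related the number of statistics to the approximate rank of the family. Their statistics for convex losses are built from uniform approximations to the indicator functions of intervals. For $m$ ordered labels and constant error, the classical bounds place the approximate rank of intervals between $\log^2 m$ and $\log^3 m$. The third logarithm is the cost of a Johnson--Lindenstrauss projection.

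Our main result is that this logarithm is necessary for all statistics whose sensitivity to noise is close to optimal. Sensitivity is measured by the factorization norm $\gamma_2$, whose least possible value here is $\Theta(\log m)$. For $1/\mathrm{polylog}(m)\le\eps\le 1/3$, every $\eps$-approximation with sensitivity $(\log m)^{1+o(1)}$ uses at least $(\log m)^{3-o(1)}/\eps^2$ statistics. This matches the upper bound in both $m$ and $\eps$, up to the $o(1)$. The statistics are otherwise arbitrary, and the bound extends to nonlinear post-processing.

The technical ingredient is an inequality for low-rank matrices that goes beyond the trace norm method. It combines a count of polynomials in the rows of the matrix with Lieb's concavity theorem and analytic continuation.
\end{abstract}

\section{Introduction}

Forecasts are often made before anyone knows which loss they will be used to minimize. Suppose that a hydrologist forecasts the height $\mathbf y$ of a river, recorded as one of $m$ ordered values.
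\begin{itemize}
\item A town wants the probability that $\mathbf y$ exceeds the height of its levee.
\item A barge operator wants the probability that $\mathbf y$ lies in the range where the river is navigable.
\item The hydrologist knows neither range, and publishes a single short vector for all users.
\end{itemize}
How short can this vector be?

\paragraph{Sufficient statistics.}
Gopalan, Okoroafor, Raghavendra, Shetty and Singhal \cite{GORSS} posed questions of this kind in their work on omnipredictors for regression. Their forecaster estimates $\E[s(\mathbf y)]$ for a fixed map $s$ into $\R^d$. This suffices for a loss family when every function $\ell(\cdot,\text{action})$ is uniformly close to a linear combination of the coordinates of $s$. The least such $d$ is the approximate rank of the family. They showed that it is $\tilde\Theta(\eps^{-2/3})$ for convex Lipschitz functions on $[0,1]$. Their upper bound reduces convex functions to intervals, and then compresses the intervals with Johnson--Lindenstrauss (JL) matrices.

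\paragraph{Intervals.}
Intervals also govern what happens when the Lipschitz assumption is dropped. If a loss has values in $[0,1]$ and is monotone or quasi-convex in the label, then one minus the loss is an average of interval indicators. So statistics that approximate all intervals serve all such losses.

For constant error, the approximate rank of intervals, or of the greater-than matrix, is $\Omega(\log^2 m)$ and $O(\log^3 m)$ \cite{ALSV,KMR}. Both bounds come from the factorization norm $\gamma_2$, which is $\Theta(\log m)$ even after approximation \cite{FSSS}. Approximate rank is always at least about the square of this norm. By the JL lemma it is at most that square times the logarithm of the matrix size \cite{LS}. No bound on the norm alone can decide whether the last factor is needed.

\subsection{Robust statistics for intervals}

\paragraph{Sensitivity:}
A forecaster only knows $\E[s(\mathbf y)]$ approximately. Normalize $s$ to take values in the Euclidean unit ball, and let $\lambda$ bound the Euclidean norm of the coefficients used to express each interval. An error of size $\beta$ in the statistics then changes each estimated probability by at most $\lambda\beta$. We call $\lambda$ the \emph{sensitivity}. It is a Euclidean counterpart of the $\ell_1$ coefficient bound in \cite{GORSS}. It is always $\Omega(\log m)$. Both the JL construction and the interval basis of \cite{GORSS} have sensitivity $O(\log m)$.

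\paragraph{A tight lower bound:}
We prove in Theorem~\ref{thm:main} that, for $1/\mathrm{polylog}(m)\le\eps\le1/3$,
\[
\lambda\le(\log m)^{1+o(1)}\qquad\Longrightarrow\qquad d\ \ge\ \frac{(\log m)^{3-o(1)}}{\eps^2}.
\]
The JL construction has $d=O(\log^3(m)/\eps^2)$. So among statistics of nearly optimal sensitivity, a random projection is essentially the best possible. The same bound holds for arbitrary post-processing that tolerates a comparable amount of noise (Corollary~\ref{cor:decoder}).

\paragraph{What is not proved:}
We do not obtain the exponent $3$ for unrestricted sensitivity. There the theorem gives only $d\ge(\log m)^{2+c}/\eps^2$ for a small $c>0$ (Corollary~\ref{cor:rank}). The argument also does not cover errors that are polynomially small in $m$.

\subsection{Overview of technical contributions}

Write $n\approx\log m$, and let $M$ be an approximating matrix of rank $d$. Take the error to be constant for now. The classical lower bound pairs $M$ with a sum of $n$ tests, one for each scale. Each test has constant value. Together they form an operator of bounded norm, so their sum is $O(\sqrt d)$ and $d=\Omega(n^2)$. We want to replace $\sqrt d$ by $\sqrt{d/p}$, with $p$ almost as large as $n$.

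\paragraph{Counting polynomials.}
Polynomials of degree at most $p$ in the rows of $M$ span at most $\binom{d+p}{p}$ dimensions. Raising the degree by one multiplies this count by only about $d/p$. We encode this slow growth in a density matrix $\rho$ whose entropy is about $p$. Every unitary test of $M$ against $\rho$ then has value $O(\sqrt{d/p})$.

\paragraph{One test for each scale.}
We delete the off-diagonal entries of $\rho$ one digit at a time, and attach a test to each step. When $p\ll n$, the entropy of $\rho$ is too small to distort most of the steps. So most tests still have constant value.

\paragraph{Adding up the tests.}
The new tests are not parts of a single unitary test. We realize them as partial derivatives of one analytic function $F$, taken at the different points $(0,\dots,0,t,\dots,t)$ with $t=1/2$. At imaginary arguments, $F$ is an average of unitary tests. Lieb's theorem controls it nearby, and a dyadic recursion bounds the sum of the derivatives when $t$ is small. We then continue this bound to $t=1/2$. This last step is the only one that uses the sensitivity.

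\subsection{Organization}
Section~\ref{sec:setup} states the main theorem and collects our tools. Section~\ref{sec:state} constructs $\rho$. Section~\ref{sec:upper} bounds the tests from above. Section~\ref{sec:lower} bounds them from below and completes the proof. Applications are in Section~\ref{sec:apps}, and further related work is in Section~\ref{sec:related}.

\section{Uniform approximations to intervals}\label{sec:setup}

Let $[m]=\{0,\dots,m-1\}$. Logarithms are natural unless a base is shown.

\begin{definition}[$(d,\lambda,\eps)$-approximation]
A $(d,\lambda,\eps)$-approximation to the intervals of $[m]$ consists of a map $s:[m]\to\R^d$ and a vector $c_I\in\R^d$ for each interval $I\subseteq[m]$, such that for all $y$ and $I$,
\[
\|s(y)\|_2\le1,\qquad \|c_I\|_2\le\lambda,\qquad |\langle c_I,s(y)\rangle-\one_I(y)|\le\eps .
\]
\end{definition}

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ and $b>0$ there are $\gamma\in(0,1/2)$ and $m_0$ such that the following holds. Let $m\ge m_0$ and $(\log m)^{-b}\le\eps\le1/3$. Every $(d,\lambda,\eps)$-approximation to the intervals of $[m]$ with $\lambda\le(\log m)^{1+\gamma}$ has
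\[
d\ \ge\ \frac{(\log m)^{3-\delta}}{\eps^2}.
\]
One can take $\gamma=\Omega(\delta^3/(1+b)^2)$.
\end{theorem}

The matching upper bound is standard \cite{LS,ALSV}.

\begin{proposition}\label{prop:jl}
For $0<\eps\le1/3$ there is a $(d,\lambda,\eps)$-approximation with $d=O(\log^3(m)/\eps^2)$ and $\lambda=O(\log m)$.
\end{proposition}
\begin{proof}
Each point lies in $O(\log m)$ dyadic intervals, and each interval is a disjoint union of $O(\log m)$ of them. So $\one_I(y)$ is exactly the inner product of two vectors of squared norm $O(\log m)$. There are $O(m^2)$ such vectors. Apply the JL lemma with distortion $O(\eps/\log m)$, and rescale.
\end{proof}

\paragraph{Notation.}
For matrices, $\|X\|_2$ is the Frobenius norm and $\langle X,Y\rangle=\tr(X^*Y)$. We write $D_f$ for the diagonal matrix of a function $f$, and $M_x$ for row $x$ of $M$. A \emph{state} is a positive definite complex matrix of trace one. Its entropy is $S(\rho)=-\tr(\rho\log\rho)$, and $H$ denotes Shannon entropy.

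We use the following published facts.
\begin{itemize}
\item For fixed $X$ and $\alpha\in[0,1]$, the quantity $Q_{\rho,\alpha}(X)=\tr(X^*\rho^\alpha X\rho^{1-\alpha})$ is concave in $\rho$ \cite{Lieb}.
\item For fixed positive semidefinite $\rho_\kappa$ of trace one, and a probability vector $w$, the quantity
\begin{equation}\label{eq:equiv}
\mathcal E(w)=H(w)+\sum_\kappa w_\kappa S(\rho_\kappa)-S\Big(\sum_\kappa w_\kappa\rho_\kappa\Big)
\end{equation}
lies in $[0,H(w)]$ and is concave in $w$. It is the conditional entropy of the index $\kappa$; see \cite[Chapter 11]{NC}.
\end{itemize}
Note that $\|\rho^zX\rho^{1/2-z}\|_2^2=Q_{\rho,2\re z}(X)$. For real $f$, the AM--GM inequality in an eigenbasis of $\rho$ gives $Q_{\rho,\alpha}(D_f)\le\tr(\rho D_f^2)$.

\paragraph{Dephasing steps.}
A \emph{dephasing step} is a map $\Phi(X)=\E[ZXZ^*]$, where $Z$ is a random diagonal unitary with finitely many values. Its adjoint is $\Phi^*(X)=\E[Z^*XZ]$. Both maps commute with left and right multiplication by diagonal matrices.

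\begin{lemma}\label{lem:mono}
For a dephasing step $\Phi$ and $\alpha\in[0,1]$, we have $Q_{\rho,\alpha}(\Phi^*X)\le Q_{\Phi\rho,\alpha}(X)$.
\end{lemma}
\begin{proof}
By convexity in $X$ and concavity in $\rho$,
\[
Q_{\rho,\alpha}(\Phi^*X)\le\E\,Q_{\rho,\alpha}(Z^*XZ)=\E\,Q_{Z\rho Z^*,\alpha}(X)\le Q_{\Phi\rho,\alpha}(X).\qedhere
\]
\end{proof}

\section{A state adapted to a low-rank matrix}\label{sec:state}

In this section and the next, $M$ is a real $N\times N$ matrix of rank at most $d$, with entries in $[-2,2]$.

\begin{definition}[Adapted state]
Let $R,K\ge1$. A state $\rho$ is $(R,K)$-adapted to $M$ if
\begin{enumerate}
\item[(a)] $D_{M_x}\rho D_{M_x}\preceq4R\rho$ for every $x$, and
\item[(b)] $\big|\sum_x\langle\varphi_x,\rho D_{M_x}\varphi_x\rangle\big|\le K$ for every orthonormal basis $(\varphi_x)_{x\in[N]}$ of $\C^N$.
\end{enumerate}
The \emph{deficiency} of $\rho$ is $\Delta(\rho)=S(\rho)+\log N-H(\diag\rho)$.
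\end{definition}

Small deficiency means that $\rho$ has low entropy and a well-spread diagonal.

\begin{lemma}\label{lem:state}
Let $\eps\le1/3$. Suppose that each row of $M$ is at most $\eps$ in absolute value outside a set of at most $\sqrt N$ columns. For $R\ge4$, put
\[
z_0=(1-2/R)^{-d-1},\qquad J=\Big\lfloor\frac{\log N}{4\log R}\Big\rfloor .
\]
Assume that $8z_0\le\eps^22^J$ and $\eps\sqrt R\ge1$. Then there is an $(R,4\eps\sqrt R)$-adapted state with
\[
\Delta(\rho)=O\big((1+d/R)\log R\big).
\]
\end{lemma}

\begin{proof}
Let $V_j$ be the span of all pointwise products of at most $j$ rows of $M$, with $V_0$ the constants. For $Y\subseteq[N]$, let $d_j(Y)$ be the dimension of $V_j$ restricted to $Y$, and put $z(Y)=\sum_{j\ge0}R^{-j}d_j(Y)$. Since $\dim V_j\le\binom{d+j}{j}$, every nonempty $Y$ satisfies
\begin{equation}\label{eq:count}
1\le z(Y)\le\sum_j(2/R)^jd_j(Y)\le z_0 .
\end{equation}
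Fix a nonempty $Y$ minimizing $z(Y)/|Y|$, and write $z=z(Y)$ and $d_j=d_j(Y)$. Then $z/|Y|\le z_0/N$.

\emph{Spreading the diagonal.}
We use a scaling argument in the manner of Barthe and Forster \cite{Barthe,Forster}. Let the columns of $B_j$ be a basis of $V_j|_Y$. These spaces stabilize, so we may use finitely many distinct matrices. For $h\in\R^Y$, let $P_j$ be the orthogonal projection onto $\{e^{h/2}f:f\in V_j|_Y\}$. The function
\[
\Psi(h)=\sum_jR^{-j}\log\det(B_j^{T}D_{e^h}B_j)-\frac z{|Y|}\sum_{y\in Y}h_y
\]
has partial derivatives $\sum_jR^{-j}P_j(y,y)-z/|Y|$.

We claim that $\Psi$ is bounded below. Order $Y$ so that $h_1\ge h_2\ge\cdots$, and let $Y_i$ consist of the first $i$ points. Expand each determinant by Cauchy--Binet, and keep only the term given by the rows $i$ with $d_j(Y_i)>d_j(Y_{i-1})$. For a constant $C$ independent of $h$, this gives
\[
\Psi(h)+C\ge\sum_ih_i\Big(z(Y_i)-z(Y_{i-1})-\frac z{|Y|}\Big)
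=\sum_{i<|Y|}(h_i-h_{i+1})\Big(z(Y_i)-\frac{iz}{|Y|}\Big)\ge0,
\]
by the choice of $Y$. A smooth function that is bounded below has points of arbitrarily small gradient. So we can fix $h$ such that, after extending each $P_j$ by zero to $\C^N$,
\begin{equation}\label{eq:flat}
\sum_jR^{-j}P_j(y,y)\le 2z_0/N\qquad\text{for all }y .
\end{equation}
Define
\[
\rho'=\frac1z\sum_jR^{-j}P_j,\qquad \rho=\Big(1-\frac1N\Big)\rho'+\frac{\mathrm{Id}}{N^2}.
\]

\emph{Deficiency.}
The matrix $\rho'$ is a mixture of the matrices $P_j/d_j$, with weights $p_j=R^{-j}d_j/z$. By \eqref{eq:count} and Jensen's inequality, $\sum_jjp_j\le\log_2z_0$. Hence
\[
S(\rho')\le\sum_jp_j\log(d_j/p_j)\le\log z_0+(\log_2z_0)\log R .
\]
Also $S(\rho)\le S(\rho')+2$. By \eqref{eq:flat}, the diagonal entries of $\rho$ are at most $3z_0/N$, so $H(\diag\rho)\ge\log N-\log(3z_0)$. The bound on $\Delta(\rho)$ follows, since $\log z_0=O(1+d/R)$.

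\emph{Adaptedness.}
Let $D=D_{M_x}$. It maps the range of $P_j$ into the range of $P_{j+1}$ and has norm at most $2$. So $DP_jD\preceq4P_{j+1}$, which gives (a).

For $j\le J$ we can do better. By \eqref{eq:flat}, $P_j(y,y)\le2z_0N^{-3/4}$. A unit vector $f$ in the range of $P_j$ has $|f(y)|^2\le P_j(y,y)$, and therefore
\[
\|Df\|_2^2\le\eps^2+8z_0N^{-1/4}\le\eps^2+8z_02^{-J}\le2\eps^2 .
\]
Write $\rho=\rho_{\rm lo}+\rho_{\rm hi}$, where $\rho_{\rm lo}$ collects the terms $P_j$ with $j\le J$. Then
\[
D\rho_{\rm lo}D\preceq2\eps^2R\rho,\qquad D\rho_{\rm hi}D\preceq4R\rho,\qquad \tr\rho_{\rm hi}\le z_02^{-J}+1/N\le\eps^2 .
\]
If $\sigma\succeq0$ satisfies $D_{M_x}\sigma D_{M_x}\preceq L\rho$ for all $x$, then Cauchy--Schwarz gives
\[
\sum_x|\langle\varphi_x,\sigma D_{M_x}\varphi_x\rangle|
\le\sum_x\sqrt{\langle\varphi_x,\sigma\varphi_x\rangle\cdot L\langle\varphi_x,\rho\varphi_x\rangle}
\le\sqrt{L\tr\sigma}.
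\]
Applying this to $\rho_{\rm lo}$ and $\rho_{\rm hi}$ proves (b), since $\sqrt2+2\le4$.
\end{proof}

\section{An upper bound for sums of tests}\label{sec:upper}

Fix a state $\rho_0=\rho$ and dephasing steps $\Phi_1,\dots,\Phi_T$. Put
\[
\rho_j=\Phi_j\rho_{j-1},\qquad G_j=\log\rho_{j-1}-\Phi_j^*(\log\rho_j).
\]

\begin{definition}[Tests]
Write $M(x,y)=\sum_iu_i(x)v_i(y)$ with real $u_i,v_i$. For $t\in\C$, the test at step $j$ is
\[
g_j(t)=\sum_i\tr\big(\rho_{j-1}^{1-t}D_{v_i}\rho_{j-1}^{t}\,[G_j,D_{u_i}]\big),
\]
where $[X,Y]=XY-YX$.
\end{definition}

Each term is bilinear in $(u_i,v_i)$, so $g_j$ does not depend on the factorization. It is an entire function of $t$. In what follows, $C_a$ denotes a constant depending only on $a$, which may change from line to line.

\begin{theorem}\label{thm:tests}
Let $\rho$ be $(R,K)$-adapted to $M$. Suppose that $M$ has a factorization with $\sum_iu_i(x)^2\le\lambda$ and $\sum_iv_i(y)^2\le\lambda$ for all $x,y$. Then for every $a\in(0,1/16]$,
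\[
\sum_{j=1}^T|g_j(1/2)|\ \le\ C_a\,\lambda^{1-a/\pi}\Big(K\,(dRT)^{4\sqrt a}\Big)^{a/\pi}.
\]
\end{theorem}

We prove a strong bound near $t=0$ and a weak bound on a large disc, and then interpolate.

\subsection{The tests near zero}

\paragraph{An analytic function.}
Let $\Ad_j^z(X)=\rho_j^zX\rho_j^{-z}$. For $\theta\in\C^{T+1}$, define
\[
E_\theta=\Ad_0^{\theta_1}\,\Phi_1^*\,\Ad_1^{\theta_2-\theta_1}\,\Phi_2^*\cdots\Phi_T^*\,\Ad_T^{\theta_{T+1}-\theta_T},
\qquad
F(\theta)=\sum_i\tr\big(\rho D_{v_i}E_\theta(D_{u_i})\big).
\]
The function $F$ is entire and does not depend on the factorization. Let $\one_{\ge j}$ be the indicator vector of the coordinates from $j$ onwards.

\begin{lemma}\label{lem:deriv}
For $1\le j\le T$, we have $g_j(t)=(\partial_jF)(t\one_{\ge j})$.
\end{lemma}
\begin{proof}
Add $z$ to coordinate $j$ of $t\one_{\ge j}$. Only two of the exponents in $E_\theta$ can then be nonzero. The maps $\Phi_k^*$ with $k>j$ fix $D_{u_i}$. Those with $k<j$ can be moved onto $\rho D_{v_i}$, which becomes $\rho_{j-1}D_{v_i}$. So the value of $F$ is
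\[
\sum_i\tr\Big(\rho_{j-1}D_{v_i}\,\rho_{j-1}^{t+z}\,\Phi_j^*(\rho_j^{-z}D_{u_i}\rho_j^{z})\,\rho_{j-1}^{-t-z}\Big).
\]
Differentiate at $z=0$, and use $\Phi_j^*[\log\rho_j,D_{u_i}]=[\Phi_j^*\log\rho_j,D_{u_i}]$.
\end{proof}

\begin{lemma}\label{lem:poly}
If $0<\eta\le1/4$ and $|\re\theta_j|\le\eta$ for all $j$, then $|F(\theta)|\le2K(dR)^{4\eta}$.
\end{lemma}
\begin{proof}
If $\theta$ is purely imaginary, then $E_\theta$ is an average of maps $X\mapsto UXU^*$ with $U$ unitary. If $U$ has columns $\varphi_x$, then
\[
\sum_i\tr(\rho D_{v_i}UD_{u_i}U^*)=\sum_x\langle\varphi_x,\rho D_{M_x}\varphi_x\rangle .
\]
So $|F(\theta)|\le K$, by property (b).

Next suppose that $|\re\theta_j|\le1/4$ for all $j$. Among the rows of $M$, choose a basis $(v_i)$ of the row space with maximal volume. By Cramer's rule, the resulting factorization has $|u_i|\le1$.

Put $\alpha_j=1/2+2\re\theta_j\in[0,1]$. We have $Q_{\rho_j,\alpha}(\Ad_j^zX)=Q_{\rho_j,\alpha+2\re z}(X)$. Alternating this identity with Lemma~\ref{lem:mono}, used at $\alpha_j$ for $\Phi_j$, gives
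\[
\|\rho^{1/4}E_\theta(D_{u_i})\rho^{1/4}\|_2^2\le Q_{\rho_T,\alpha_{T+1}}(D_{u_i})\le1 .
\]
By Cauchy--Schwarz in an eigenbasis of $\rho$, and property (a),
\[
\|\rho^{3/4}D_{v_i}\rho^{-1/4}\|_2^2\le\|\rho^{1/2}D_{v_i}\|_2\,\|\rho D_{v_i}\rho^{-1/2}\|_2\le2\sqrt{4R}.
\]
Each term of $F$ is the trace of the product of these two matrices. Hence $|F(\theta)|\le2dR^{1/4}\le2dR$.

Finally, apply the three lines theorem to $\zeta\mapsto F\big(\mathrm i\im\theta+\zeta\re\theta/(4\eta)\big)$ on the strip $0\le\re\zeta\le1$. At $\zeta=4\eta$ it gives $|F(\theta)|\le K^{1-4\eta}(2dR)^{4\eta}$.
\end{proof}

\paragraph{Derivatives at different points.}
The next lemma bounds the sum of the derivatives, losing only a small power of the number of variables when $t$ is small.

\begin{lemma}\label{lem:dyadic}
Let $f$ be an entire function of $2^L$ variables with $|f|\le1$ on the unit polydisc. Then for $|t|<1$,
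\[
\sum_j|(\partial_jf)(t\one_{\ge j})|\le(1-|t|)^{-L-2}.
\]
\end{lemma}
\begin{proof}
Let $\|\cdot\|$ be the supremum norm on the unit polydisc. Let $k(L,q)$ be the least constant such that $\sum_j|(\partial_jP)(\one_{\ge j})|\le k(L,q)\|P\|$ for all homogeneous $P$ of degree $q+1$ in $2^L$ variables. Then $k(0,q)=q+1$.

For $L\ge1$, split the variables into a first half $y$ and a second half $z$. Write $P=\sum_{i=0}^{q+1}P_i$, where $P_i$ has degree $i$ in $z$. Cauchy's formula gives $\|P_i\|\le\|P\|$. Averaging $P(y,\omega z)$ over the $(q+1)$-st roots of unity $\omega$ gives $P_0(y)+P_{q+1}(z)$. We can rotate $z$ to align the phases of these two terms, so
\[
\|P_0\|+\|P_{q+1}\|\le\|P\|.
\]
For $j$ in the second half we evaluate at $y=0$, so only $P_{q+1}$ contributes. For $j$ in the first half we evaluate at $z=\one$, and $P_i(\cdot,\one)$ is homogeneous of degree $q+1-i$. The sum over $j$ is therefore at most
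\[
k(L-1,q)\big(\|P_0\|+\|P_{q+1}\|\big)+\sum_{i=1}^qk(L-1,q-i)\|P_i\| .
\]
Hence $k(L,q)\le\sum_{i=0}^qk(L-1,i)$. By induction, $\sum_qk(L,q)|t|^q\le(1-|t|)^{-L-2}$. Now expand $f$ into its homogeneous parts, each of which has norm at most $1$.
\end{proof}

\begin{corollary}\label{cor:small}
If $|t|\le a\le1/16$, then $\sum_j|g_j(t)|\le C_aK(dRT)^{4\sqrt a}$.
\end{corollary}
\begin{proof}
Add dummy variables so that there are $2^L\le2T$ in total. Apply Lemma~\ref{lem:dyadic} at $t/\sqrt a$ to the function $\theta\mapsto F(\sqrt a\,\theta)$, normalized using Lemma~\ref{lem:poly}. By Lemma~\ref{lem:deriv},
\[
\sqrt a\sum_j|g_j(t)|\le2K(dR)^{4\sqrt a}(1-\sqrt a)^{-L-2}\le2K(dR)^{4\sqrt a}(8T)^{2\sqrt a}.
\]
The last step uses $(1-x)^{-1}\le4^x$ on $[0,1/2]$.
\end{proof}

\subsection{The tests on a large disc}

\begin{lemma}\label{lem:large}
If $|t-1/2|\le(1-a)/2$, then $\sum_j|g_j(t)|\le C_a\lambda$.
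\end{lemma}
\begin{proof}
Use the factorization from Theorem~\ref{thm:tests}. Fix $j$, and write $\sigma=\rho_{j-1}$ and $\tau=\rho_j$. Define a linear map on matrices by
\[
\Gamma_z(X)=\sigma^z\,\Phi_j^*(\tau^{-z}X\tau^{z-1/2})\,\sigma^{1/2-z}.
\]
It is analytic in $z$. By Lemma~\ref{lem:mono}, it is a contraction for $\|\cdot\|_2$ on the disc $\Omega=\{|z-1/4|<1/4\}$. Its \emph{defect} at $X$ is $\df_z(X)=\|X\|_2^2-\|\Gamma_zX\|_2^2\ge0$.

Let $\Omega'=\{|z-1/4|\le(2-a)/8\}$, and fix $w\in\Omega'$. The function $h(z)=\|X\|_2^2-\langle\Gamma_wX,\Gamma_zX\rangle$ is analytic on $\Omega$ and has nonnegative real part. Also $h(w)=\df_w(X)$ is real. By the Herglotz representation, $|h(z)|\le C_a\df_w(X)$ for $z\in\Omega'$. This has two consequences for $z,w\in\Omega'$. The first is
\begin{equation}\label{eq:harnack}
\df_z(X)\le2\re h(z)\le C_a\df_w(X).
\end{equation}
The second, by polarization, is
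\begin{equation}\label{eq:polar}
|\langle X',X\rangle-\langle\Gamma_wX',\Gamma_zX\rangle|\le C_a\big(\df_w(X')+\df_w(X)\big).
\end{equation}

Now take $w=\bar t/2$, and put
\[
X_i=\tau^{t/2}D_{u_i}\tau^{(1-t)/2},\qquad X_i'=\tau^{w}D_{v_i}\tau^{1/2-w}.
\]
Then $\Gamma_wX'_i=\sigma^wD_{v_i}\sigma^{1/2-w}$. The derivative of $\Gamma_zX_i$ at $z=t/2$ is $\sigma^{t/2}[G_j,D_{u_i}]\sigma^{(1-t)/2}$. Hence
\[
g_j(t)=\sum_i\frac{d}{dz}\langle\Gamma_wX'_i,\Gamma_zX_i\rangle\Big|_{z=t/2}.
\]
The set $\Omega'$ contains $w$ and the disc of radius $a/8$ about $t/2$. Apply Cauchy's estimate to \eqref{eq:polar}, and use \eqref{eq:harnack} to replace $\df_w(X_i)$ by $\df_{t/2}(X_i)$. We obtain
\[
|g_j(t)|\le C_a\sum_i\big(\df_{t/2}(X_i)+\df_w(X_i')\big)=C_a(q_j-q_{j-1}),
\]
where $q_j=\sum_i\big(Q_{\rho_j,\re t}(D_{u_i})+Q_{\rho_j,\re t}(D_{v_i})\big)$. The sum over $j$ telescopes, and $0\le q_j\le2\lambda$.
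\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tests}]
Choose numbers $\xi_j$ of modulus one so that $g=\sum_j\xi_jg_j$ has $g(1/2)=\sum_j|g_j(1/2)|$. Consider the circle $t=\frac12-\frac{1-a}2e^{\mathrm i\phi}$ with $|\phi|\le\pi$. Lemma~\ref{lem:large} bounds $|g|$ on the whole circle. The arc $|\phi|\le a$ is an $a/\pi$ fraction of the circle. It lies in $\{|t|\le a\}$, where Corollary~\ref{cor:small} applies. The theorem follows because $\log|g(1/2)|$ is at most the average of $\log|g|$ over the circle.
\end{proof}

\section{A lower bound for the tests}\label{sec:lower}

\subsection{Nearly orthogonal mixtures}

When the quantity $\mathcal E(w)$ in \eqref{eq:equiv} is small, the components of a mixture behave as if they had orthogonal supports. In this section, a matrix written as $O(\eta)$ has Frobenius norm $O(\eta)$. All implied constants in the lemmas are absolute.

\begin{lemma}\label{lem:mix}
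Let $\sigma=\sum_\kappa w_\kappa\rho_\kappa$ be a mixture of states with all $w_\kappa\ge1/8$, and let $\mathcal E=\mathcal E(w)$. For each $\kappa$,
\begin{align}
\sqrt{w_\kappa}\,\sigma^{-1/2}\rho_\kappa&=\rho_\kappa^{1/2}+O(\mathcal E^{1/2}),\label{eq:mix1}\\
\rho_\kappa^{1/2}\log\sigma&=\rho_\kappa^{1/2}\log(w_\kappa\rho_\kappa)+O(\mathcal E^{1/4}).\label{eq:mix2}
\end{align}
Consequently,
\begin{equation}\label{eq:mix3}
\sigma^{1/2}=\sum_\kappa\sqrt{w_\kappa}\,\rho_\kappa^{1/2}+O(\mathcal E^{1/2}).
\end{equation}
\end{lemma}
\begin{proof}
Fix $\kappa$. Let $(p_i,\psi_i)$ and $(q_l,\chi_l)$ be the eigenvalues and orthonormal eigenvectors of $\rho_\kappa$ and $\sigma$. Draw $(i,l)$ with probability $p_i|\langle\psi_i,\chi_l\rangle|^2$, and put $W=w_\kappa p_i/q_l$. Since $\sigma\succeq w_\kappa\rho_\kappa$,
\[
\E W=w_\kappa\tr(\rho_\kappa\sigma^{-1}\rho_\kappa)\le1 .
\]
Also $\E[1/W]=1/w_\kappa\le8$. Put
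\[
\eta_\kappa=-\E\log W=\tr\rho_\kappa\big(\log\sigma-\log(w_\kappa\rho_\kappa)\big).
\]
Then $0\le\E[W-1-\log W]\le\eta_\kappa$. Moreover $\sum_\kappa w_\kappa\eta_\kappa=\mathcal E$, so $\eta_\kappa\le8\mathcal E$.

Expanding in the two eigenbases shows that the squared errors in \eqref{eq:mix1} and \eqref{eq:mix2} equal $\E(\sqrt W-1)^2$ and $\E\log^2W$. For all $x>0$,
\[
(\sqrt x-1)^2\le x-1-\log x,\qquad \log^4x\le C(x-1-\log x)(1+1/x).
\]
The first inequality gives \eqref{eq:mix1}. The second, with Cauchy--Schwarz, gives \eqref{eq:mix2}. Multiplying \eqref{eq:mix1} by $\sqrt{w_\kappa}$ and summing gives \eqref{eq:mix3}.
\end{proof}

\subsection{Dephasing one digit at a time}

Let $N=8^n$, and write $x_1,\dots,x_n$ for the base-$8$ digits of $x\in[N]$, most significant first. Let $\omega=e^{2\pi\mathrm i/8}$, and let $Z_k$ be the diagonal matrix with entries $\omega^{x_k}$. Given a state $\rho^{[0]}=\rho$, define
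\[
\rho^{[k]}=\frac18\sum_{\kappa=0}^7Z_k^\kappa\rho^{[k-1]}Z_k^{-\kappa},\qquad e_k=\log8+S(\rho^{[k-1]})-S(\rho^{[k]}).
\]
The matrix $\rho^{[k]}$ keeps those entries $(x,y)$ of $\rho$ whose first $k$ digits agree. Each $e_k$ has the form \eqref{eq:equiv}. Hence
\begin{equation}\label{eq:budget}
0\le e_k\le\log8,\qquad\sum_{k=1}^ne_k=\Delta(\rho).
\end{equation}
Let $\mu_k(x,y)=|(\rho^{[k-1]})^{1/2}(y,x)|^2$. This is a symmetric probability distribution on pairs whose first $k-1$ digits agree.

\begin{lemma}\label{lem:uniform}
Under $\mu_k$, each value of $(x_k,y_k)$ has probability $1/64+O(e_k^{1/4})$.
\end{lemma}
\begin{proof}
Write $B=(\rho^{[k-1]})^{1/2}$, $Z=Z_k$ and $\nu_\kappa=\|B^{1/2}Z^\kappa B^{1/2}\|_2^2$. Apply \eqref{eq:mix3} to $\rho^{[k]}$ and take squared norms. This gives $\sum_{\kappa=0}^7\nu_\kappa=1+O(e_k^{1/2})$. Since $\nu_0=1$, every other $\nu_\kappa$ is $O(e_k^{1/2})$. The Fourier coefficients of the distribution of $(x_k,y_k)$ satisfy
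\[
\big|\E_{\mu_k}\omega^{\kappa y_k+\kappa'x_k}\big|=|\tr(Z^\kappa BZ^{\kappa'}B)|\le\sqrt{\nu_\kappa\nu_{\kappa'}}.
\]
So all the nontrivial ones are $O(e_k^{1/4})$.
\end{proof}

To detect whether $x<y$, we break each step into two, the first of which is asymmetric. For each $l\in\{1,2,3\}$, define a sequence of $T=2n$ dephasing steps.
\begin{itemize}
\item Step $2k-1$ conjugates by $Z_k^l$ with probability $1/5$, and otherwise does nothing.
\item Step $2k$ conjugates by a uniformly random power of $Z_k$.
\end{itemize}
The state after step $2k$ is $\rho^{[k]}$. Let $g^{(l)}_j$ denote the tests for this sequence.

\begin{lemma}\label{lem:eval}
If $M$ has entries in $[-2,2]$, then
\[
g^{(l)}_{2k}(1/2)=-\mathrm i\,\frac{4\log4}{5}\;\E_{\mu_k}\Big[M(x,y)\sin\frac{\pi l(y_k-x_k)}4\Big]+O(e_k^{1/4}).
\]
\end{lemma}
\begin{proof}
In this proof, let $\sigma_\kappa=Z_k^\kappa\rho^{[k-1]}Z_k^{-\kappa}$. The states before and after step $2k$ are
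\[
\sigma=w_0\sigma_0+w_l\sigma_l\quad(w_0=4/5,\ w_l=1/5),\qquad\tau=\frac18\sum_{\kappa=0}^7\sigma_\kappa .
\]
The uniform distribution on eight points equals $\frac18w+\frac78w'$ for a distribution $w'$. So concavity and nonnegativity of $\mathcal E$ give $\mathcal E(w)\le8e_k$.

Since $\tau$ commutes with $Z_k$, the matrix $G=G_{2k}$ equals $\log\sigma-\log\tau$. Put $A=\sigma^{1/2}$ and $A'=\sigma^{1/2}G$. By the definition of the tests,
\begin{align}
g_{2k}^{(l)}(1/2)&=\sum_i\big(\tr(D_{v_i}A'D_{u_i}A^*)-\tr(D_{v_i}AD_{u_i}A'^*)\big)\notag\\
&=2\mathrm i\sum_{x,y}M(x,y)\im\big(A'(y,x)\overline{A(y,x)}\big).\label{eq:imag}
\end{align}

Equation \eqref{eq:mix3} approximates $A$. To approximate $A'$, apply \eqref{eq:mix2} to both $\sigma$ and $\tau$. For $\kappa\in\{0,l\}$, this gives
\[
\sigma_\kappa^{1/2}G=\log(8w_\kappa)\,\sigma_\kappa^{1/2}+O(e_k^{1/4}).
\]
The matrices $C_\kappa=\sqrt{w_\kappa}\,\sigma^{-1/2}\sigma_\kappa^{1/2}$ have operator norm at most $1$. By \eqref{eq:mix1}, $C_\kappa\sigma_\kappa^{1/2}=\sigma_\kappa^{1/2}+O(e_k^{1/2})$. Therefore
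\[
A'=\sum_{\kappa\in\{0,l\}}\sqrt{w_\kappa}\,C_\kappa\sigma_\kappa^{1/2}G
=\sum_{\kappa\in\{0,l\}}\sqrt{w_\kappa}\log(8w_\kappa)\,\sigma_\kappa^{1/2}+O(e_k^{1/4}).
\]
By Cauchy--Schwarz, substituting these approximations changes \eqref{eq:imag} by $O(e_k^{1/4})$. Now $\sigma_\kappa^{1/2}(y,x)=\omega^{\kappa(y_k-x_k)}\sigma_0^{1/2}(y,x)$. So after the substitution, the imaginary part in \eqref{eq:imag} is
\[
\mu_k(x,y)\sqrt{w_0w_l}\,\log(w_l/w_0)\,\sin\frac{\pi l(y_k-x_k)}4 .\qedhere
\]
\end{proof}

\subsection{Putting things together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $a$ by $4\sqrt a\,(7+4b)=\delta/8$, and put $\gamma=a\delta/30$. Suppose that there is an approximation as in the theorem with $d<(\log m)^{3-\delta}/\eps^2$. We derive a contradiction for large $m$. Implied constants may now depend on $\delta$ and $b$.

\emph{The matrix.}
Let $n=\lfloor\log_8m\rfloor$ and $N=8^n$. Partition $[N]$ into blocks according to the first $\lceil n/2\rceil$ digits. Each block has at most $\sqrt N$ points. Let $I_x$ be the interval from $x$ to the end of its block, and put $M(x,y)=\langle c_{I_x},s(y)\rangle$.

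This matrix has rank at most $d$ and entries in $[-2,2]$. Row $x$ is at most $\eps$ in absolute value outside the block of $x$. The vectors $c_{I_x}/\sqrt\lambda$ and $\sqrt\lambda\,s(y)$ give a factorization as in Theorem~\ref{thm:tests}.

\emph{The state.}
Take $R=n^{2-\delta/2}/\eps^2$. In Lemma~\ref{lem:state} we then have $\log z_0=O(n^{1-\delta/2})$ and $J=\Omega(n/\log n)$, so its hypotheses hold for large $n$. We obtain an $(R,K)$-adapted state $\rho$ with
\[
K=4n^{1-\delta/4},\qquad\Delta(\rho)=O(n^{1-\delta/2}\log n)=o(n).
\]

\emph{The tests are large.}
Let $\chi(r)$ equal $1$ if $r\equiv1\pmod8$, equal $-1$ if $r\equiv-1\pmod 8$, and equal $0$ otherwise. Then
\[
\chi(r)=\frac12\sum_{l=1}^3\sin\frac{\pi l}4\,\sin\frac{\pi lr}4 .
\]
Let $k>\lceil n/2\rceil$, so that pairs drawn from $\mu_k$ lie in a common block. Seven digit pairs have $y_k=x_k+1$. For these, $M(x,y)-M(y,x)\ge1-2\eps\ge1/3$. The only other digit pair with $y_k-x_k\equiv1$ is $(x_k,y_k)=(7,0)$. For it, $M(x,y)-M(y,x)\ge-5/3$. By the symmetry of $\mu_k$ and Lemma~\ref{lem:uniform},
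\[
\E_{\mu_k}\big[M(x,y)\chi(y_k-x_k)\big]\ge\frac7{64}\cdot\frac13-\frac1{64}\cdot\frac53-O(e_k^{1/4})=\frac1{96}-O(e_k^{1/4}).
\]
By \eqref{eq:budget} and H\"older's inequality, $\sum_ke_k^{1/4}\le n^{3/4}\Delta(\rho)^{1/4}=o(n)$. Sum over $k$ and apply Lemma~\ref{lem:eval}. For some $l\in\{1,2,3\}$, we get
\begin{equation}\label{eq:big}
\sum_j|g^{(l)}_j(1/2)|=\Omega(n).
\end{equation}

\emph{The tests are small.}
For large $n$ we have $dRT\le n^{7+4b}$, and so $K(dRT)^{4\sqrt a}\le4n^{1-\delta/8}$. Theorem~\ref{thm:tests} gives
\[
\sum_j|g^{(l)}_j(1/2)|=O\big(n^{1+\gamma-a\delta/(8\pi)}\big).
\]
Since $8\pi<30$, this is $o(n)$, which contradicts \eqref{eq:big}.
\end{proof}

\section{Main applications}\label{sec:apps}

\subsection{Arbitrary post-processing}

A user of the forecast need not apply a linear function to it. The lower bound holds for any post-processing that tolerates noise.

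\begin{corollary}\label{cor:decoder}
Let $\delta,b,\gamma$ be as in Theorem~\ref{thm:main}, let $m$ be sufficiently large, and let $(\log m)^{-b}\le\eps\le1/3$. Let $s$ map $[m]$ into the unit ball of $\R^d$, and let $\beta\ge\eps/(\log m)^{1+\gamma/2}$. Suppose that there is a decoder with the following property. For every distribution $\mathcal D$ on $[m]$, given any vector within Euclidean distance $\beta$ of $\E_{\mathcal D}[s(\mathbf y)]$, it outputs the probability of every interval to within $\eps$. Then
\[
d\ge(\log m)^{3-\delta}/\eps^2-1 .
\]
\end{corollary}

By Proposition~\ref{prop:jl}, $O(\log^3(m)/\eps^2)$ statistics suffice for some $\beta=\Omega(\eps/\log m)$.

\begin{proof}
Let $\nu\in\R^m$ have sum zero, and write $s(\nu)=\sum_y\nu(y)s(y)$. Suppose that $\|\nu\|_1\le2$ and $\|s(\nu)\|_2\le2\beta$. Then $\nu$ is a difference of two distributions, and the midpoint of their statistics is a valid input for both. So $|\nu(I)|\le2\eps$ for every interval $I$. By scaling, every $\nu$ of sum zero satisfies
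\[
|\nu(I)|\le\eps\|\nu\|_1+(\eps/\beta)\|s(\nu)\|_2 .
\]
By the Hahn--Banach theorem, there are $f$ and $c$ with $\|f\|_\infty\le\eps$ and $\|c\|_2\le\eps/\beta$ such that $\one_I-f-\langle c,s\rangle$ annihilates all such $\nu$. This function is therefore a constant, of size at most $2+\eps/\beta$. So $(s,1)/\sqrt2$ gives a $(d+1,\,3+3\eps/\beta,\,\eps)$-approximation, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Approximate rank with no bound on sensitivity}

\begin{corollary}\label{cor:rank}
For every $b>0$ there is $c>0$ such that the following holds for large $m$ and $(\log m)^{-b}\le\eps\le1/3$. Every linear space that approximates all intervals of $[m]$ uniformly to within $\eps$ has dimension at least $(\log m)^{2+c}/\eps^2$.
\end{corollary}
\begin{proof}
Let $c=\gamma$ be given by Theorem~\ref{thm:main} with $\delta=1/2$. Let $A$ be the incidence matrix of intervals and points, so that $\gamma_2(A)=O(\log m)$. Suppose that $M$ approximates $A$ entrywise to within $\eps$, and has rank $d<(\log m)^{2+\gamma}/\eps^2$.

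The norm $\gamma_2(M)$ is the maximum trace norm of $D_\alpha MD_\beta$ over unit vectors $\alpha,\beta$ \cite{LSS}. Let $U$ be the polar factor of this matrix, a partial isometry of rank at most $d$. Then
\[
\langle U,D_\alpha MD_\beta\rangle\le\gamma_2(A)+\sqrt d\,\|D_\alpha(M-A)D_\beta\|_2\le O(\log m)+\eps\sqrt d\le(\log m)^{1+\gamma}.
\]
By orthogonal projection, an optimal factorization of $M$ can be taken in dimension $d$. Theorem~\ref{thm:main} now gives $d\ge(\log m)^{5/2}/\eps^2$, a contradiction.
\end{proof}

\section{Further related work}\label{sec:related}

\paragraph{Sufficient statistics.}
The connection between loss families and approximate rank is due to \cite{GORSS}. Lu, Roth and Shi \cite{LRS} use approximate bases for online omniprediction and downstream swap regret. In both works, the guarantees depend on the size of the coefficients as well as on the number of statistics.

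\paragraph{Approximate rank.}
The closest earlier results are the bounds of Alon, Lee, Shraibman and Vempala \cite{ALSV} for the triangular matrix, and those of Kashin, Malykhin and Ryutin \cite{KMR} for indicators of intervals and boxes. For the identity matrix, Alon \cite{Alon} showed that the JL logarithm is necessary. His proof counts the dimension of polynomials in the entries of a low-rank matrix, and \eqref{eq:count} uses the same count. Malykhin \cite{Mal} studies the structure of low-rank approximations to the identity.

Bulanek, Kumar, Meka, Nelson and Sarlos \cite{BKMNS}, and Lin, Mirrokni and Woodruff \cite{LMW}, prove lower bounds of order $(\log m)^{3/2-o(1)}$ for factorizations of the prefix matrix. Their cost is a mixed $\ell_2$ and $\ell_1$ norm that arises in streaming and privacy. Those results concern exact factorizations, and do not bound the dimension of approximate ones.

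\paragraph{Techniques.}
Complex interpolation of products of matrix powers is an established method for proving entropy inequalities; see Sutter, Berta and Tomamichel \cite{SBT}. Lemma~\ref{lem:mono} is the usual monotonicity form of Lieb's theorem, and Lemma~\ref{lem:large} is an estimate of Schwarz--Pick type. The proof of Lemma~\ref{lem:dyadic} combines the dyadic splitting of Rademacher and Menshov with the averaging over roots of unity from Wiener's proof of Bohr's inequality.

\end{document}
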